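\documentclass[10pt, reqno]{amsart}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Approximate controllability of the Camassa--Holm equation]
{A Short Proof of the Approximate Controllability of the Periodic Camassa--Holm Equation by a Finite Dimensional Force}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

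\begin{abstract}
We give a short proof of a theorem of Chowdhury, Dutta and Mondal: for $s>\frac32$, the Camassa--Holm equation on the circle is approximately controllable in $H^s(\T)$, in any time, by piecewise constant forces with values in $\operatorname{span}\{1,\sin x,\cos x\}$. In Lagrangian variables the controlled equation is a smooth ODE, and the singular limit needed in the Agrachev--Sarychev approach is a first order Taylor expansion of its solution. No energy or commutator estimate is used. The argument also shows that the two modes $1$ and $\cos x$ suffice.
\end{abstract}

\keywords{Camassa--Holm equation. Approximate controllability. Lagrangian variables}
\subjclass[2020]{93B05; 93C20; 76B15}

\maketitle

\section{Introduction}

This paper concerns the control of the Camassa--Holm equation on $\T:=\R/2\pi\mathbb{Z}$,
\begin{equation}\label{ctrl}
\begin{cases}
u_t-u_{txx}+2\kappa u_x+3uu_x=2u_xu_{xx}+uu_{xxx}+\eta(t,x) & \text{for } (t,x)\in(0,T)\times\T,\\
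u(0,x)=u_0(x).
\end{cases}
\end{equation}
Here $u$ is a real velocity, $\kappa\in\R$ is fixed, and the force $\eta$ is the control. The unforced equation appears in the work of Fuchssteiner and Fokas \cite{FF}, and Camassa and Holm \cite{CH} obtained it as a model of shallow water waves. Glass \cite{Glass} studied its controllability by forces localized in space. The forces considered here take values in a fixed finite dimensional space.

We write $H^r=H^r(\T)$ for the real Sobolev space with norm $\|(1-\partial_{xx})^{r/2}\,\cdot\,\|_{L^2}$. As usual, a solution of \eqref{ctrl} is a function $u\in C([0,T];H^s)$, $s>\frac32$, which satisfies the nonlocal form \eqref{nonlocal} of the equation in the sense of distributions.

\begin{definition}
Equation \eqref{ctrl} is approximately controllable in $H^s$ by piecewise constant controls with values in a space $E$ if, whenever $T,\varepsilon>0$ and $u_0,u_1\in H^s$ are given, there are a piecewise constant $\eta:[0,T]\to E$ and a solution $u$ of \eqref{ctrl} on $[0,T]$ with $\|u(T)-u_1\|_{H^s}<\varepsilon$.
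\end{definition}

We prove the following theorem of Chowdhury, Dutta and Mondal \cite[Theorem 1.1]{CDM}, who write out the case $\kappa=\frac12$.

\begin{theorem}\label{main}
Let $s>\frac32$ and $\kappa\in\R$. Then \eqref{ctrl} is approximately controllable in $H^s$ by piecewise constant controls with values in
\[
\cH=\operatorname{span}\{1,\sin x,\cos x\}.
\]
\end{theorem}

Controllability by a few Fourier modes goes back to Agrachev and Sarychev \cite{AS05,AS06}, for the two dimensional Navier--Stokes and Euler systems, and to Shirikyan \cite{Shi} for Navier--Stokes in dimension three. We use the version of their approach in which large controls act for short times. It descends from Jurdjevic and Kupka \cite{JK}, and was developed for PDEs by Glatt-Holtz, Herzog and Mattingly \cite{GHM} and by Nersesyan \cite{Ner}. Besides \cite{CDM}, it has been applied to the KdV, BBM and Benjamin--Ono equations \cite{Chen,Jel,Zhao}.

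The analytic difficulty in this approach is an asymptotic property. If one adds $\delta^{-1}\varphi$ to the state, lets it evolve for a time $\delta^2$ and subtracts $\delta^{-1}\varphi$, then the net displacement should tend to $-B(\varphi)$ as $\delta\to0$, where $B$ is the quadratic part of the equation. In \cite{CDM}, existence, stability and this limit are proved by three separate energy arguments with mollifiers and commutator estimates. (We refer throughout to the arXiv version.) The last two arguments lose a derivative, so the initial state is taken in $H^{s+1}$ and a further approximation is needed.

We replace all three by one ODE. Along particle paths, the equation with a force in $\cH$ is a smooth ODE on an open subset of $H^s\times H^s$. After rescaling, the singular limit concerns a vector field of size $\delta$ acting for unit time, and we read it off from the first order term in $\delta$. This works directly for every $u_0\in H^s$. The only results we quote are the algebra and interpolation properties of Sobolev spaces and Picard's theorem, stated in Lemma \ref{standard}.

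To our knowledge, this derivation of the asymptotic property is new. The other ingredients have the following sources. The Lagrangian method for well-posedness is due to Ebin and Marsden \cite{EM}; for the unforced Camassa--Holm equation see Misio{\l}ek \cite{Mis} and \cite{DKT,LP}. Formula \eqref{KX} is a periodic form of the kernel formula used by Lee and Preston \cite{LP}. Proposition \ref{modes} is the computation of \cite[Proposition 2.3]{CDM} in complex notation. Working with a closed semigroup of attainable motions follows \cite{JK,GHM} and Beauchard and Pozzoli \cite{BP}. Waiting near the zero solution to adjust the final time is a standard device, used for instance by Zhao \cite{Zhao}.

The paper is arranged as follows.
\begin{itemize}
\item Section 2 states the two analytic propositions and proves the identity that generates new modes.
\item Section 3 deduces Theorem \ref{main}.
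\item Section 4 proves the two analytic propositions.
\item Section 5, which is not needed for Theorem \ref{main}, shows that $\sin x$ can be dropped from $\cH$.
\end{itemize}

\section{Existence and properties}

Fix $s>\frac32$ and $\kappa\in\R$, and set
\[
K:=\partial_x(1-\partial_{xx})^{-1},\qquad B(u):=uu_x+K\big(u^2+\tfrac12u_x^2\big).
\]
Applying $(1-\partial_{xx})^{-1}$ to \eqref{ctrl} gives its nonlocal form
\begin{equation}\label{nonlocal}
u_t+2\kappa Ku+B(u)=f,\qquad u(0)=u_0,
\end{equation}
with $f=(1-\partial_{xx})^{-1}\eta$. Since $1-\partial_{xx}$ maps $\cH$ bijectively onto itself, we regard $f$ as the control.

\begin{proposition}[Well-posedness]\label{wp}
Fix $f\in\cH$. For each $u_0\in H^s$ there are a time $T_*(u_0,f)\in(0,\infty]$ and a unique solution $t\mapsto\cR_t(u_0,f)$ of \eqref{nonlocal} on $[0,T_*(u_0,f))$, such that the set
\[
\{(t,u_0):0\le t<T_*(u_0,f)\}
\]
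is open in $[0,\infty)\times H^s$ and $(t,u_0)\mapsto\cR_t(u_0,f)\in H^s$ is continuous on it. Moreover $T_*(0,0)=\infty$ and $\cR_t(0,0)=0$.
\end{proposition}

Let $\cH_n$ be the space of real trigonometric polynomials of degree at most $n$. Thus $\cH_1=\cH$.

\begin{proposition}[Saturation]\label{modes}
Let $n\ge1$. Every element of $\cH_{n+1}$ can be written as $h-B(\varphi)-B(\psi)$ with $h,\varphi,\psi\in\cH_n$.
\end{proposition}

\begin{proof}
For $c\in\mathbb{C}$ put $z=ce^{inx}+e^{-ix}$ and $g=\re(ce^{i(n+1)x})$. Then $\re z,\im z\in\cH_n$, and
\[
|z|^2=|c|^2+1+2g,\qquad |z_x|^2=n^2|c|^2+1-2ng.
\]
Hence
\[
B(\re z)+B(\im z)=\tfrac12\partial_x|z|^2+K\big(|z|^2+\tfrac12|z_x|^2\big)
=g_x+(2-n)Kg=\frac{n^2+n+4}{n^2+2n+2}\,g_x .
\]
The coefficient is nonzero, and $g_x$ runs through $\operatorname{span}\{\sin(n+1)x,\cos(n+1)x\}$ as $c$ runs through $\mathbb{C}$.
\end{proof}

\begin{proposition}[Asymptotic property]\label{limit}
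Let $u_0\in H^s$, let $f\in\cH$, and let $\varphi$ be a trigonometric polynomial. Then the left side below is defined for all small $\delta>0$, and
\[
\cR_{\delta^2}(u_0+\delta^{-1}\varphi,\delta^{-2}f)-\delta^{-1}\varphi\ \longrightarrow\ u_0+f-B(\varphi)
\qquad\text{in } H^s \text{ as } \delta\to0^+ .
\]
\end{proposition}

Propositions \ref{wp} and \ref{limit} are proved in Section 4.

\section{Proof of Theorem \ref{main}}

A control which takes the values $f_1,\dots,f_k\in\cH$ on consecutive intervals of lengths $t_1,\dots,t_k$ has the \emph{endpoint map}
\[
\Phi=\cR_{t_k}(\cdot,f_k)\circ\dots\circ\cR_{t_1}(\cdot,f_1),
\]
of \emph{duration} $t_1+\dots+t_k$. By Proposition \ref{wp}, the domain of $\Phi$ is open in $H^s$ and $\Phi$ is continuous. For $u$ in this domain, the $k$ pieces join to form a solution going from $u$ to $\Phi(u)$.

Let $\cA_T(u)$ be the closure in $H^s$ of the set of points $\Phi(u)$, where $\Phi$ is defined at $u$ and has duration less than $T$. Then
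\begin{equation}\label{trans}
v\in\cA_T(u)\ \text{ and }\ w\in\cA_{T'}(v)\quad\Longrightarrow\quad w\in\cA_{T+T'}(u).
\end{equation}
Indeed, if $O$ is an open neighbourhood of $w$, then $\Phi'(v)\in O$ for some $\Phi'$ of duration less than $T'$. The open neighbourhood $(\Phi')^{-1}(O)$ of $v$ contains $\Phi(u)$ for some $\Phi$ of duration less than $T$, and so $\Phi'\circ\Phi(u)\in O$.

Consider the displacements which are available from every state in arbitrarily small time:
\[
\cC:=\{h\in H^s:\ u+h\in\cA_T(u)\ \text{ for all } u\in H^s \text{ and all } T>0\}.
\]
This set is closed in $H^s$, and $\cC+\cC\subset\cC$ by \eqref{trans}.

\medskip
\textbf{Step 1. Controllability in small time to $u_0+\cH$.}
Proposition \ref{limit} with $\varphi=0$ gives $\cH\subset\cC$.

\medskip
\textbf{Step 2. Controllability in small time to $u_0+\cH_n$.}
For every trigonometric polynomial $\varphi$,
\begin{equation}\label{gain}
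\R\varphi\subset\cC\quad\Longrightarrow\quad -B(\varphi)\in\cC .
\end{equation}
To see this, fix $u\in H^s$ and $T>0$. For small $\delta$ we make the three moves
\[
u\ \longmapsto\ u+\delta^{-1}\varphi\ \longmapsto\ \cR_{\delta^2}(u+\delta^{-1}\varphi,0)\ \longmapsto\ \cR_{\delta^2}(u+\delta^{-1}\varphi,0)-\delta^{-1}\varphi .
\]
Each point lies in $\cA_T$ of the preceding one, because $\pm\delta^{-1}\varphi\in\cC$ and $\delta^2<T$. By \eqref{trans} the last point lies in the closed set $\cA_{3T}(u)$. By Proposition \ref{limit}, so does $u-B(\varphi)$. As $u$ and $T$ are arbitrary, \eqref{gain} follows.

By \eqref{gain} and Proposition \ref{modes}, $\cH_n\subset\cC$ implies $\cH_{n+1}\subset\cC$. So $\cC$ contains every $\cH_n$.

\medskip
\textbf{Step 3. Global controllability in small time.}
Trigonometric polynomials are dense and $\cC$ is closed, so $\cC=H^s$. That is, $\cA_T(u)=H^s$ for all $u\in H^s$ and $T>0$.

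\medskip
\textbf{Step 4. Global controllability in fixed time $T$.}
Let $u_0,u_1,T,\varepsilon$ be given. By Step 3 and continuity, there is an endpoint map $\Phi_2$, of duration $\tau_2<T/2$, which sends an open neighbourhood $N$ of $0$ into the ball $\{v:\|v-u_1\|_{H^s}<\varepsilon\}$. By Proposition \ref{wp} and the compactness of $[0,T]$, there is a neighbourhood $N'$ of $0$ such that $\cR_t(v,0)$ is defined and lies in $N$ for all $v\in N'$ and $t\in[0,T]$. By Step 3 again, $\Phi_1(u_0)\in N'$ for some $\Phi_1$ of duration $\tau_1<T/2$. The endpoint map
\[
\Phi_2\circ\cR_{T-\tau_1-\tau_2}(\cdot,0)\circ\Phi_1
\]
has duration exactly $T$ and sends $u_0$ to within $\varepsilon$ of $u_1$. \qed

\section{Proof of the Propositions}

We use the following textbook facts; see \cite[Chapters 4 and 13]{Tay} and \cite[Chapter IV]{Lang}.

\begin{lemma}\label{standard}
\leavevmode
\begin{enumerate}
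\item For $r>\frac12$, the space $H^r$ is a Banach algebra embedded in $C^0(\T)$, in which every function without zeros is invertible. As in any Banach algebra, multiplication, inversion, $\exp$, $\sin$ and $\cos$ are smooth maps.
\item A linear operator with norm at most $M$ on both $L^2$ and $H^q$ has norm at most $M$ on $H^r$ for $0\le r\le q$.
\item A smooth vector field on an open subset of a Banach space has unique maximal integral curves, and its flow is continuous and has an open domain. If the field is Lipschitz and bounded by $M$ on the ball of radius $\rho$ about the initial point, then the curve exists and stays in that ball for $|t|<\rho/M$.
\end{enumerate}
\end{lemma}

The particle positions will belong to
\[
\cD:=\{X=\id+\xi:\ \xi\in H^s,\ \min X_x>0\}.
\]
Since $H^s$ is embedded in $C^1(\T)$, the coordinate $\xi$ identifies $\cD$ with an open subset of $H^s$, and each $X\in\cD$ defines a $C^1$ diffeomorphism of $\T$. If $\varphi$ is a trigonometric polynomial, then $\varphi\circ X$ is a finite sum of terms $c_ke^{ikx}e^{ik\xi}$. So $X\mapsto\varphi\circ X$ is smooth from $\cD$ to $H^s$, and the exponential series gives
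\begin{equation}\label{taylor}
\varphi\circ(\id+\xi)=\varphi+\varphi_x\,\xi+O(\|\xi\|_{H^s}^2)\qquad\text{in } H^s \text{ as } \xi\to0 .
\end{equation}

The next lemma takes us back to Eulerian variables. It is well known (see \cite{IKT,EK}), and we include a proof.

\begin{lemma}\label{comp}
For $0\le r\le s$, the map $(X,h)\mapsto h\circ X^{-1}$ is continuous from $\cD\times H^r$ to $H^r$.
\end{lemma}

\begin{proof}
For $h\in H^1$ we have
\begin{equation}\label{chain}
(h\circ X^{-1})_x=(h_x/X_x)\circ X^{-1}.
\end{equation}
Suppose first that $r\le1$. A change of variables bounds the operator $h\mapsto h\circ X^{-1}$ on $L^2$ and on $H^1$ in terms of $\max X_x$ and $\max(1/X_x)$. By interpolation it is bounded on $H^r$, locally uniformly in $X$. By density it is therefore enough to check continuity in $X$ for a fixed smooth $h$. In that case \eqref{chain} shows that $h\circ X^{-1}$ depends continuously on $X$ even in $C^1(\T)$.

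Now let $1<r\le s$. Multiplication by $a\in H^{s-1}$ has norm at most $C\|a\|_{H^{s-1}}$ on $L^2$ and on $H^{s-1}$, hence on $H^{r-1}$. So $(X,h)\mapsto h_x/X_x$ is continuous from $\cD\times H^r$ to $H^{r-1}$. By \eqref{chain}, the assertion for $r-1$ implies the assertion for $r$, and we conclude by induction.
\end{proof}

\subsection{Proof of Proposition \ref{wp}}

For $X=\id+\xi\in\cD$ define
\begin{equation}\label{KX}
K_Xg:=\tfrac12\,e^{\xi}(1-\partial_x)^{-1}\big(e^{-\xi}X_x\,g\big)-\tfrac12\,e^{-\xi}(1+\partial_x)^{-1}\big(e^{\xi}X_x\,g\big).
\end{equation}
The operators $(1\pm\partial_x)^{-1}$ are bounded from $H^{s-1}$ to $H^s$, and from $C^0(\T)$ to $C^1(\T)$. Since $H^{s-1}$ and $H^s$ are Banach algebras, the map $(X,g)\mapsto K_Xg$ is smooth from $\cD\times H^{s-1}$ to $H^s$. Moreover,
\begin{equation}\label{conj}
K_X(h\circ X)=(Kh)\circ X\qquad\text{for } h\in C^0(\T).
\end{equation}
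Indeed, $K=\frac12(1-\partial_x)^{-1}-\frac12(1+\partial_x)^{-1}$, and for $p=(1\pm\partial_x)^{-1}h$ the relation $X_x=1+\xi_x$ gives
\[
(1\pm\partial_x)\big(e^{\pm\xi}\,p\circ X\big)=e^{\pm\xi}X_x\,(p\pm p_x)\circ X=e^{\pm\xi}X_x\,h\circ X .
\]

Now consider the system
\begin{equation}\label{ode}
X_t=U,\qquad U_t=f\circ X-K_X\Big(2\kappa U+U^2+\frac{U_x^2}{2X_x^2}\Big),\qquad (X,U)(0)=(\id,u_0).
\end{equation}
The argument of $K_X$ is a smooth function of $(X,U)$ with values in $H^{s-1}$. So the right side is a smooth vector field on $\cD\times H^s$. Let $T_*(u_0,f)$ be the forward lifespan of the solution, and put
\[
\cR_t(u_0,f):=u(t):=U(t)\circ X(t)^{-1}.
\]
The openness and continuity statements follow from Lemma \ref{standard}(3) and Lemma \ref{comp}. If $u_0=f=0$, the solution is the constant $(\id,0)$.

The functions $X$ and $U$ are $C^1$ in $(t,x)$, and by the inverse function theorem so is $u$. Differentiating $U=u\circ X$ and using $X_t=U$, we get
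\[
U_t=(u_t+uu_x)\circ X,\qquad U_x/X_x=u_x\circ X .
\]
By \eqref{conj}, the second equation of \eqref{ode} is therefore \eqref{nonlocal} composed with $X$. Thus $u$ is a solution.

It remains to prove uniqueness, which was not used in Section 3. Any solution $u$ is $C^1$ in $(t,x)$ by \eqref{nonlocal}, so it has a flow $X$ of $C^1$ diffeomorphisms. By the same computation, $(X,u\circ X)$ solves \eqref{ode} with $C^1(\T)$ in place of $H^s$. The vector field is smooth in this larger space too, because $C^1(\T)$ and $C^0(\T)$ are Banach algebras. Uniqueness now follows from Lemma \ref{standard}(3). \qed

\subsection{Proof of Proposition \ref{limit}}

Consider \eqref{ode} with initial velocity $u_0+\delta^{-1}\varphi$ and force $\delta^{-2}f$. In the variables $Y(\tau)=X(\delta^2\tau)$ and $V(\tau)=\delta U(\delta^2\tau)$ it reads
\[
(Y,V)_\tau=\delta\,G(\delta,Y,V),\qquad (Y,V)(0)=(\id,\varphi+\delta u_0),
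\]
where
\[
G(\delta,Y,V)=\bigg(V,\ f\circ Y-K_Y\Big(2\kappa\delta V+V^2+\frac{V_x^2}{2Y_x^2}\Big)\bigg).
\]
The map $G$ is smooth on $\R\times\cD\times H^s$, hence bounded and Lipschitz near $(0,\id,\varphi)$. For small $\delta$, the solution therefore exists on $[0,1]$ and stays within $O(\delta)$ of $(\id,\varphi)$. Along it, $G=G(0,\id,\varphi)+O(\delta)$. Integrating over $[0,1]$ and using $K_{\id}=K$, we obtain, in $H^s$,
\[
Y(1)=\id+\delta\varphi+O(\delta^2),\qquad
V(1)=\varphi+\delta\Big(u_0+f-K\big(\varphi^2+\tfrac12\varphi_x^2\big)\Big)+O(\delta^2).
\]
By \eqref{taylor}, $\varphi\circ Y(1)=\varphi+\delta\varphi\varphi_x+O(\delta^2)$. Subtracting,
\[
W_\delta:=\delta^{-1}\big(V(1)-\varphi\circ Y(1)\big)=u_0+f-B(\varphi)+O(\delta).
\]
Since $Y(1)\to\id$ in $\cD$, Lemma \ref{comp} gives
\[
\cR_{\delta^2}(u_0+\delta^{-1}\varphi,\delta^{-2}f)-\delta^{-1}\varphi=W_\delta\circ Y(1)^{-1}\ \longrightarrow\ u_0+f-B(\varphi)
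\]
in $H^s$, as required. \qed

\section{Appendix}

The authors of \cite{CDM} ask in their Remark 2.2 for the optimal control space. One more use of \eqref{gain} shows that dimension three is not minimal. We make no claim about dimension one.

\begin{proposition}
Theorem \ref{main} remains true with $\operatorname{span}\{1,\cos x\}$ in place of $\cH$.
\end{proposition}

\begin{proof}
The operator $1-\partial_{xx}$ is a bijection of $E=\operatorname{span}\{1,\cos x\}$. Define $\cA_T$ and $\cC$ using only controls with values in $E$. As in Section 3, the set $\cC$ is closed, is stable under addition, contains $E$ and satisfies \eqref{gain}. For all $a,b\in\R$ it therefore contains
\[
-B(a+b\cos x)=2ab\sin x-b^2B(\cos x).
\]
Given $\lambda\in\R$, take $a=\lambda/(2b)$ and let $b\to0$. This gives $\lambda\sin x\in\cC$. Hence $\cH\subset\cC$, and Steps 2--4 apply unchanged.
\end{proof}

\end{document}
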